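# Sensitivity analysis of separable traffic equilibria outside an exceptional set of sharp dimension, with application to network design

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study traffic equilibria with separable, nondecreasing link costs and separable, nonincreasing demands that depend on $n$ parameters. Josefsson and Patriksson asserted, for strictly monotone $C^1$ data, that equilibrium costs and demands always have directional derivatives, given by a linearized equilibrium problem. We show that this fails even for $C^\infty$ data, and we determine how large the set of failures can be.

For $C^m$ data, costs and demands are Fréchet differentiable, with derivatives given by the linearized problem, outside a set of zero $(n-1+1/m)$-dimensional Hausdorff measure. The exponent does not depend on the network and cannot be lowered, even on two links. The same conclusion holds for link flows if the parameters affect the cost of every nonzero integer rerouting to first order. For $C^1$ data, the linearized problem gives the cost and demand derivatives at almost every point of every Lipschitz parameter curve.

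When the parameters enter only through capacities and demands, equilibrium costs are piecewise $C^1$. If in addition cost slopes vanish only at zero flow, as for BPR functions, then link flows are $C^1$ on every open set on which the shortest routes do not change. This answers a question of Cominetti, Dose, and Scarsini.

## Introduction and contributions

Methods for toll setting and network design need the rate at which an equilibrium responds to its data. The classical results obtain this rate under regularity conditions that make a linearized problem uniquely solvable (Tobin and Friesz, 1988; Qiu and Magnanti, 1989; Lu, 2008; see also Patriksson, 2004, and the comment by Robinson, 2006). These conditions can fail when a link cost has zero slope, as the usual Bureau of Public Roads (BPR) function does on an empty link.

Josefsson and Patriksson (2007, Theorem 2) addressed this for separable models. They concluded that costs and demands are always directionally differentiable, and that link flows are when all slopes are nonzero. The first conclusion is quoted by, for example, Wu and Möhring (2020) and Cominetti, Dose, and Scarsini (2023). The latter prove that flows are $C^1$ along a $C^1$ demand curve with constant shortest routes, provided that all cost slopes are positive. They leave open the case of slopes that vanish only at zero flow.

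Wang, Shao, and Wu (2026) take the demand vector as the parameter. They show that origin–destination (OD) costs are differentiable almost everywhere. If each link cost is constant or has an everywhere positive slope, they cover the nondifferentiability set of the price of anarchy by countably many $C^1$ hypersurfaces.

This paper makes three contributions.

The first is Theorem 5, which assumes neither strict monotonicity nor invertible demands, and allows any $C^1$ dependence on the parameters. For $C^m$ data, it shows that costs and demands are differentiable outside a set of zero $(n-1+1/m)$-dimensional measure. Under a condition on the parameterization, it does the same for flows without any condition on the slopes. For costs of BPR type, it strengthens directional differentiability of costs and demands to semismoothness at every parameter.

The second is Theorem 6, which shows that the exponent is exact. Its examples satisfy all the assumptions of Josefsson and Patriksson, so their unconditional conclusion is false.

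The third is Theorem 7, on capacity and demand parameters. It removes the restriction on the slopes from the hypersurface result of Wang, Shao, and Wu, and it answers the question of Cominetti, Dose, and Scarsini affirmatively on open parameter sets.

## 1 The equilibrium model

Let $\mathcal L$ and $\mathcal C$ be finite sets of links and OD pairs. Each pair $k$ has a finite nonempty set $\mathcal R_k$ of routes, and $\mathcal R$ is their disjoint union. We write $\Lambda$ for the link–route incidence matrix and $\Gamma$ for the route–OD incidence matrix. The parameter $\rho$ ranges over an open set $P\subseteq\mathbb R^n$. A function on $P\times\mathbb R_+$ is called $C^m$ if it has a $C^m$ extension to $P\times\mathbb R$.

**Assumption 1** (separable monotone data).

(a) Each link cost $t_l:P\times\mathbb R_+\to\mathbb R$ is $C^1$ and nondecreasing in the flow.

(b) Each demand function $g_k:P\times\mathbb R\to\mathbb R_+$ is $C^1$ and nonincreasing in the OD cost.

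Fixed demands $g_k(\rho)$ are included. When a trial flow below is negative, we use the extension $t_l(\rho,-w)=2t_l(\rho,0)-t_l(\rho,w)$, which is $C^1$ and nondecreasing.

An equilibrium consists of route flows $h$, link flows $v=\Lambda h$, demands $d=\Gamma^Th$, link costs $y$ and OD costs $\pi$ such that
$$h\ge0,\qquad \pi_k=\min_{r\in\mathcal R_k}(\Lambda^Ty)_r,\qquad h^T(\Lambda^Ty-\Gamma\pi)=0,\tag{1}$$
$$y_l=t_l(\rho,v_l),\qquad d_k=g_k(\rho,\pi_k).\tag{2}$$
Demands cannot exceed their values at free-flow costs. Equilibria are therefore bounded, locally uniformly in $\rho$. They exist by Kakutani's theorem, applied to the map that loads the current demands onto the current shortest routes. Limits of equilibria are equilibria.

Put $x=(v,d)$ and $\eta=(y,-\pi)$, and let $M$ be the set of pairs $(x,\eta)$ that arise from solutions of (1). Let $p_r$ be the vector $x$ produced by one unit of flow on route $r$. For a set $I\subseteq\mathcal R$ that meets every $\mathcal R_k$, put
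$$S_I=\operatorname{span}\{p_r:r\in I\},\qquad M_I=S_I\times S_I^\perp .$$
The letter $I$ always denotes such a set.

## 2 The basis for the analysis

For a polyhedral cone $X$, define
$$M(X)=\{(x,\eta):x\in X,\ \eta^Tx=0,\ \eta^Tz\ge0\text{ for all }z\in X\}.$$
Then $M\subseteq M(\operatorname{cone}\{p_r:r\in\mathcal R\})$ and $M_I=M(S_I)$.

The first lemma uses conformal decomposition, the technique behind the ripple and proximity theorems of Granot and Veinott (1985) and Hochbaum and Shanthikumar (1990). Its constant is a form of circuit imbalance (see Ekbatani, Natura, and Végh, 2021).

**Lemma 2** (either the flow or the cost is stable). *For each polyhedral cone $X$ there is $\kappa\ge1$ with the following property. Let $(\Delta x,\Delta\eta)$ be the difference of two pairs in $M(X)$, and suppose that $(\Delta x_i-b_i)(\Delta\eta_i-a_i)\ge0$ for all $i$. Then, for each $i$,*
$$|\Delta x_i|\le\kappa\|b\|_1\qquad\text{or}\qquad|\Delta\eta_i-a_i|\le\kappa\|a\|_1 .$$

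*Proof.* Write the difference as $(\tilde x,\tilde\eta)-(x,\eta)$, and let $O$ be a closed orthant containing $\Delta x$. Then $\Delta x$ lies in the cone
$$\big[(X\cap\tilde\eta^\perp)-(X\cap\eta^\perp)\big]\cap O,$$
and every $z$ in this cone satisfies $z^T\Delta\eta\le0$. Only finitely many such cones occur, since $X$ has finitely many faces. Fix finitely many generators for each, and let $\kappa\ge1$ bound the absolute ratio of any two nonzero entries of a generator.

Write $\Delta x=\sum_z\lambda_zz$ with generators $z$ and $\lambda_z>0$. There is no cancellation in any coordinate. Let $J=\{j:|\Delta x_j|\le|b_j|\}$. The generators whose supports meet $J$ contribute at most $\kappa\sum_{j\in J}|\Delta x_j|\le\kappa\|b\|_1$ to $|\Delta x_i|$.

If the first alternative fails, some generator $z$ in the sum therefore has $z_i\ne0$ and vanishes on $J$. On its support, $\Delta x_j-b_j$ has the sign of $z_j$, so $z_j(\Delta\eta_j-a_j)\ge0$. Hence
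$$|z_i|\,|\Delta\eta_i-a_i|\le z^T(\Delta\eta-a)\le-z^Ta\le\kappa|z_i|\,\|a\|_1.\qquad\square$$

**Lemma 3** (an error bound for costs). *Let $f_l$ be nondecreasing and $\gamma_k$ nonincreasing functions. Suppose that two pairs, both in $M$ or both in the same $M_I$, each satisfy $|y_l-f_l(v_l)|\le\varepsilon$ and $|d_k-\gamma_k(\pi_k)|\le\varepsilon$ for all $l,k$. If each $f_l$ is $L$-Lipschitz between the two flows on $l$, then $\|\Delta\eta\|\le C(1+L)\varepsilon$, where $C$ depends only on $\Lambda$ and $\Gamma$.*

*Proof.* Apply Lemma 2 with $b_l=0$, $a_k=0$ and
$$a_l=\Delta y_l-[f_l(\tilde v_l)-f_l(v_l)],\qquad b_k=\Delta d_k-[\gamma_k(\tilde\pi_k)-\gamma_k(\pi_k)].$$
These numbers have modulus at most $2\varepsilon$. Either alternative gives $|\Delta y_l-a_l|\le\kappa\max\{\|a\|_1,L\|b\|_1\}$. Finally, $|\Delta\pi_k|\le\|\Delta y\|_1$ holds both in $M$ and in $M_I$. $\square$

We write $\mathcal H^\sigma$ for $\sigma$-dimensional Hausdorff measure. The tangent cone of $T\subseteq\mathbb R^n$ at $\rho$ consists of the limits of $(\rho_j-\rho)/\tau_j$ with $\rho_j\in T$ and $\tau_j\downarrow0$. The next two facts are classical (Saks, 1937, Chapter IX; Mattila, 1995, Theorem 6.9).

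**Lemma 4** (small sets).

(a) *If the tangent cone of $T$ differs from $\mathbb R^n$ at every point of $T$, then $\mathcal H^\sigma(T)=0$ for all $\sigma>n-1$.*

(b) *If $\mu$ is a Radon measure on an open set and $\sigma>0$, then the points where $\limsup_{r\downarrow0}r^{-\sigma}\mu(\mathbb B(\rho,r))=\infty$ form an $\mathcal H^\sigma$-null set.*

*Proof.* (a) For each $\rho\in T$ there are a rational open ball $U$, with closure omitting $0$, and an integer $q$, such that $\rho+\tau U$ misses $T$ for $0<\tau<1/q$. Among the points sharing $(U,q)$, no two sufficiently close ones have a difference in the cone generated by $U$. Locally, they form a Lipschitz graph over a subset of the hyperplane orthogonal to the centre of $U$. Countably many such graphs cover $T$.

(b) This is the cited density theorem, applied on compact subsets. $\square$

## 3 Sensitivity analysis with vanishing slopes

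### 3.1 The sensitivity problem

Fix an equilibrium at $\rho$, and evaluate there
$$A=\nabla_\rho t,\qquad D=\operatorname{diag}(\partial_vt_l),\qquad B=\nabla_\rho g,\qquad E=\operatorname{diag}(-\partial_\pi g_k).$$
Call link $l$ *flat* if $D_l=0$. Let $\mathcal R^0(\rho)$ be the set of shortest routes, and put
$$H'=\{h':h'_r=0\text{ if }r\notin\mathcal R^0(\rho),\ \ h'_r\ge0\text{ if }h_r=0\}.$$
The sensitivity problem in the direction $u\in\mathbb R^n$ is
$$\begin{aligned}\underset{h',v',s}{\text{minimize}}\quad&(Au)^Tv'+\tfrac12v'^TDv'+\tfrac12s^TEs\\ \text{subject to}\quad&v'=\Lambda h',\quad\Gamma^Th'=Bu-Es,\quad h'\in H'.\end{aligned}\tag{3}$$
If $E$ is invertible, eliminating $s$ gives problem (18) of Josefsson and Patriksson. With a solution we associate
$$y'=Au+Dv',\qquad\pi'_k=\min_{r\in\mathcal R_k\cap\mathcal R^0(\rho)}(\Lambda^Ty')_r,\qquad d'=\Gamma^Th'.$$

Strict monotonicity does not make (3) solvable. Take two parallel links with demand $2$ and costs $2+\rho+(v_1-1)^3$ and $2+(v_2-1)^3$. At $\rho=0$ both links are flat, and (3) is unbounded for $u\ne0$. Near $\rho=0$ both equilibrium costs equal $2+\rho/2$, whereas $Au+Dv'=(u,0)$ for every $v'$.

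### 3.2 The main theorem

A locally Lipschitz function $f$ is *semismooth* at $\rho$ if it is directionally differentiable there and $q_j^Tu\to f'(\rho;u)$ whenever $\tau_j\downarrow0$, $u_j\to u$, and $q_j$ is a Clarke subgradient at $\rho+\tau_ju_j$ (Mifflin, 1977).

**Theorem 5** (sensitivity outside an exceptional set). *Let Assumption 1 hold.*

(a) *The equilibrium values $y,\pi,d$ are unique and locally Lipschitz in $\rho$.*

(b) *If (3) has a solution, then $(y',\pi',d')$ is the derivative of $(y,\pi,d)$ at $\rho$ in the direction $u$. For each link that is not flat, $v_l$ is unique near $\rho$ and has directional derivative $v'_l$. Problem (3) always has a solution if all free-flow costs are positive and all cost slopes are positive at positive flows.*

(c) *For every Lipschitz curve $\rho(\tau)$ in $P$, problem (3) at $\rho(\tau)$ with $u=\dot\rho(\tau)$ has a solution for almost every $\tau$.*

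(d) *Suppose that $t$ and $g$ are $C^m$, where $1\le m<\infty$. There is a set $N\subseteq P$ with*
$$\mathcal H^{\,n-1+1/m}(N)=0$$
*such that, at each $\rho\notin N$, problem (3) has a solution for every $u$, and $(y,\pi,d)$ is Fréchet differentiable.*

(e) *Suppose that $\rho\notin N$ and*
$$z^TA\ne0\quad\text{for every nonzero integer vector }z\in\Lambda(\ker\Gamma^T).\tag{4}$$
*Then the whole vector $v$ is unique near $\rho$ and Fréchet differentiable at $\rho$, with derivative $u\mapsto v'$.*

(f) *At every $\rho$ where (3) has a solution for all $u$, the components of $y,\pi,d$ are semismooth.*

Condition (4) holds if each link has its own toll parameter. It also holds if a single parameter multiplies link tolls that are linearly independent over $\mathbb Q$.

### 3.3 Proof of parts (a) and (b)

An equilibrium at $\tilde\rho$ satisfies (2) at $\rho$ with an error $O(\|\tilde\rho-\rho\|)$, locally uniformly. Lemma 3 gives (a) for $\eta$, and then $d=g(\rho,\pi)$ gives it for $d$.

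The matrices $A,D,B,E$ depend only on $\rho$. Indeed, suppose that two equilibria at $\rho$ have $v_l<\tilde v_l$. Then $t_l(\rho,\cdot)$ is constant between these flows, so both slopes vanish. Moreover, the nonnegative function $t_l(\cdot,\tilde v_l)-t_l(\cdot,v_l)$ vanishes at $\rho$, and hence so does its gradient. By compactness, all four matrices are continuous in $\rho$.

*A solution of (3) gives the derivative.* If $d_k=0$, then $g_k$ attains its minimum at $(\rho,\pi_k)$. Thus $B_k=0$ and $E_k=0$, and every feasible $h'$ vanishes on $\mathcal R_k$.

At a solution of (3), the multiplier $\lambda$ of the demand constraint satisfies $Es=E\lambda$. It also satisfies $(\Lambda^Ty')_r\ge\lambda_k$ for $r\in\mathcal R_k\cap\mathcal R^0(\rho)$, with equality if $h_r>0$ or $h'_r\ne0$. So $\lambda_k=\pi'_k$ whenever $d_k>0$. Consequently
$$y'=Au+Dv',\qquad d'=Bu-E\pi',\tag{5}$$
and, with $x'=(v',d')$ and $\eta'=(y',-\pi')$, the pair $(x+\tau x',\eta+\tau\eta')$ lies in $M$ for small $\tau>0$.

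By (5), this pair satisfies (2) at $\rho+\tau u$ up to $o(\tau)$. Lemma 3 gives $\eta(\rho+\tau u)=\eta+\tau\eta'+o(\tau)$, and the statement for $d$ follows. If $D_l>0$, the implicit function theorem makes $v_l$ locally a $C^1$ function of $(\rho,y_l)$. Its directional derivative is $(y'_l-A_lu)/D_l=v'_l$.

*The obstruction to solvability.* Problem (3) is feasible: take $s=0$, and put $B_ku$ on a used route whenever $d_k>0$. A feasible convex quadratic program without a solution has a recession direction on which the quadratic term vanishes and the linear term is negative (Rockafellar, 1970, Theorem 27.3).

Here this gives $h'\in H'$ with $\Gamma^Th'=0$, such that $z=\Lambda h'$ is supported on flat links and $z^TAu<0$. The conditions other than the last define a rational polyhedral cone, so we may take $h'$ integer. Since $h'$ uses shortest routes only, $z^Ty=\pi^T\Gamma^Th'=0$. Thus, if (3) has no solution, there is an integer vector $z$ with
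$$Dz=0,\qquad z^Ty=0,\qquad z^TAu\ne0.\tag{6}$$

Under the last hypothesis of (b), flat links are empty. The vector $z$ just constructed is then nonnegative, while $y>0$, which contradicts (6). This proves (b). $\square$

For later use, define the Borel sets
$$Z_z=\{\rho:D(\rho)z=0,\ z^Ty(\rho)=0,\ z^TA(\rho)\ne0\},\qquad Z=\bigcup_{z\in\mathbb Z^{\mathcal L}}Z_z.$$
Outside $Z$, problem (3) has a solution for every $u$.

### 3.4 Proof of part (c)

We may assume that the curve is $1$-Lipschitz on a compact interval. Fix a link $l$. We claim that
$$\frac{d}{d\tau}y_l(\rho(\tau))=A_l(\rho(\tau))\dot\rho(\tau)\quad\text{for almost every }\tau\text{ at which }l\text{ is flat}.\tag{7}$$
Select any equilibrium flow $w(\tau)$ on $l$, and put
$$e(\tau,\tilde\tau)=y_l(\rho(\tilde\tau))-y_l(\rho(\tau))-A_l(\rho(\tau))\big(\rho(\tilde\tau)-\rho(\tau)\big).$$
Since $t_l$ is $C^1$, there is a nondecreasing modulus $\omega$, with $\omega(0+)=0$, such that for small $\delta$
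$$|e(\tau,\tilde\tau)|\le\delta\,\omega(\delta)\quad\text{if }l\text{ is flat at }\rho(\tau)\text{ and }|\Delta\tau|+|\Delta w|\le\delta .$$

Consider the flat times at which both derivatives in (7) exist but equality fails. They form a countable union of sets $T$, on each of which $|e(\tau,\tilde\tau)|\ge c|\Delta\tau|$ for some $c>0$. After subdividing, we may assume that $T$ and $w(T)$ have diameters at most a small $\delta_0$ with $\omega(2\delta_0)\le c/2$.

On $T$, the two inequalities give $|\Delta\tau|\le|\Delta w|$. Using them again, $|\Delta w|\le\delta$ implies $|\Delta\tau|\le2\delta\,\omega(2\delta)/c$. Cover $w(T)$ by $O(1/\delta)$ intervals of length $\delta$. Then $T$ has outer measure $O(\omega(2\delta))$, which tends to zero. This proves (7).

For each integer $z$, the derivative of the Lipschitz function $z^Ty(\rho(\tau))$ vanishes almost everywhere on its zero set. Together with (7), this shows that for almost every $\tau$ no integer vector satisfies (6) with $u=\dot\rho(\tau)$. $\square$

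### 3.5 Proof of parts (d) and (e)

Put $\sigma=n-1+1/m$. We first show that $\mathcal H^\sigma(Z)=0$. For $m=1$, apply the last sentence of Section 3.4 to segments parallel to the coordinate axes, and use Fubini's theorem.

Steps 1–3 treat $m\ge2$, in an open ball $U$ whose closure lies in $P$. The idea is that very flat links can absorb a cost change only by moving much flow, which uses up curvature of a convex function.

*Step 1: a measure that controls flow changes.* Consider the following saddle form of the objective of Beckmann, McGuire, and Winsten (1956):
$$\Phi(\rho;h,\pi)=\sum_l\int_0^{(\Lambda h)_l}t_l(\rho,w)\,dw-\pi^T\Gamma^Th+\sum_k\int_0^{\pi_k}g_k(\rho,w)\,dw .$$
It is convex in $h\ge0$ and concave in $\pi$, and every equilibrium is a saddle point. Let $V(\rho)$ be the saddle value. For equilibria at $\rho,\tilde\rho\in U$, put
$$Q=\sum_l\int_{\tilde v_l}^{v_l}\big[t_l(\tilde\rho,w)-t_l(\tilde\rho,\tilde v_l)\big]\,dw .$$
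Every term is nonnegative. By (1) at $\tilde\rho$,
$$\Phi(\tilde\rho;h,\tilde\pi)-V(\tilde\rho)=Q+(\Lambda^T\tilde y-\Gamma\tilde\pi)^T(h-\tilde h)\ge Q.$$
On the other hand, $\Phi(\rho;h,\tilde\pi)\le V(\rho)$, the function $\Phi$ is $C^2$, and $\pi$ is Lipschitz on $U$. Hence, with a constant $C$ depending only on $U$ and the data,
$$\Phi(\tilde\rho;h,\tilde\pi)\le V(\rho)+\nabla_\rho\Phi(\rho;h,\pi)^T(\tilde\rho-\rho)+C\|\tilde\rho-\rho\|^2.$$
Put $W=C\|\cdot\|^2-V$ and $q=2C\rho-\nabla_\rho\Phi(\rho;h,\pi)$. We have shown that
$$\psi(\tilde\rho):=W(\tilde\rho)-W(\rho)-q^T(\tilde\rho-\rho)\ge Q\ge0 .$$
So $W$ is convex, and its distributional Laplacian $\mu$ is a Radon measure on $U$.

Let $r=\|\tilde\rho-\rho\|>0$ be so small that the closure of $\mathbb B(\rho,2r)$ lies in $U$. Test $\mu$ against $\zeta\mapsto(1-\|\zeta-\rho\|^2/4r^2)_+$. Convexity gives $(\zeta-\rho)^T\nabla\psi(\zeta)\ge\psi(\zeta)\ge0$ almost everywhere. Therefore
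$$\mu(\mathbb B(\rho,2r))\ge\frac1{2r^2}\int_{\mathbb B(\rho,2r)}(\zeta-\rho)^T\nabla\psi\,d\zeta\ge\frac1{2r^2}\int_{\mathbb B(\tilde\rho,r)}\psi\,d\zeta\ge c_nr^{n-2}Q,\tag{8}$$
where $c_n>0$ and the last step is Jensen's inequality.

*Step 2: sorting the flat links.* Fix $z$, and select an equilibrium at each $\rho\in Z_z\cap U$. Call a link $l$ in the support of $z$ *very flat* if $\partial_v^it_l(\rho,v_l)=0$ for $1\le i\le m$.

Otherwise $\partial_v^{i-1}t_l=0\ne\partial_v^it_l$ at $(\rho,v_l)$ for some $2\le i\le m$. By the implicit function theorem, all points of this second kind lie on countably many graphs of Lipschitz functions of $\rho$. Hence $Z_z\cap U$ is a countable union of sets $T$ with the following property: each link in the support of $z$ either is very flat throughout $T$, or has a selected flow that is Lipschitz on $T$.

*Step 3: each $T$ is null.* By Lemma 4(a), we may discard the points $\rho$ at which the tangent cone of $T$ lies in the hyperplane $\ker z^TA(\rho)$. At any other $\rho\in T$, there are $\rho_j\in T$ with $0<r_j:=\|\rho_j-\rho\|\to0$ and
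$$\liminf_j|z^TA(\rho)(\rho_j-\rho)|/r_j>0 .$$
Along a subsequence, the selected equilibria converge to an equilibrium at $\rho$. Write $v^j\to\bar v$ for the link flows. On the Lipschitz links, $v^j_l-\bar v_l=O(r_j)$. On the very flat links, the first $m$ derivatives in $v$ vanish at $(\rho,\bar v_l)$ by continuity.

Since $z^Ty(\rho_j)=z^Ty(\rho)=0$,
$$\sum_lz_l\big[t_l(\rho_j,v_l^j)-t_l(\rho_j,\bar v_l)\big]=-z^TA(\rho)(\rho_j-\rho)+o(r_j).$$
The Lipschitz links are flat at $\rho$, so they contribute $o(r_j)$. Along a further subsequence, some very flat link $l$ therefore satisfies
$$|t_l(\rho_j,v_l^j)-t_l(\rho_j,\bar v_l)|\ge2cr_j$$
for a constant $c>0$.

Fix $K>0$. Uniformly for $|w-\bar v_l|\le Kr_j^{1/m}$, Taylor's theorem gives
$$|t_l(\rho_j,w)-t_l(\rho_j,\bar v_l)|\le|t_l(\rho,w)-t_l(\rho,\bar v_l)|+O(r_j|w-\bar v_l|)=o(r_j).$$
For large $j$, it follows that $|v_l^j-\bar v_l|>Kr_j^{1/m}$. Form $Q$ from the equilibria with flows $\bar v$ at $\rho$ and $v^j$ at $\tilde\rho=\rho_j$. Its $l$th integrand has constant sign, and has modulus at least $cr_j$ on an interval of length $Kr_j^{1/m}$. So $Q\ge cKr_j^{1+1/m}$, and (8) gives
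$$\mu(\mathbb B(\rho,2r_j))\ge c_ncKr_j^\sigma .$$
As $K$ is arbitrary, Lemma 4(b) applies. This proves that $\mathcal H^\sigma(Z)=0$.

*Step 4: differentiability.* Now let $m\ge1$. Let $P_I$ be the set of parameters having an equilibrium with $\operatorname{supp}h\subseteq I\subseteq\mathcal R^0(\rho)$. These finitely many sets are closed in $P$ and cover it. The equilibria in their definition lie in $M_I$.

Fix $\rho\in P_I\setminus Z$, and replace $H'$ in (3) by the space of all vectors supported on $I$. This problem is feasible, and the argument leading to (6) shows that it has a solution. Its optimality conditions give a pair $(x',\eta')\in M_I$ satisfying (5). By Lemma 3, $\eta'$ is unique. Hence $\eta'=J_I(\rho)u$ for a matrix $J_I(\rho)$, and $x'$ can also be chosen linear in $u$.

At $\hat\rho\to\rho$, the same pair satisfies (5) up to $o(1)\|u\|$. By Lemma 3, $J_I$ is continuous on $P_I\setminus Z$.

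Next let $\hat\rho,\tilde\rho\to\rho$ in $P_I$, and add the pair for $u=\tilde\rho-\hat\rho$ to the equilibrium at $\hat\rho$. The sum lies in $M_I$ and satisfies (2) at $\tilde\rho$ up to $o(\|u\|)$. Lemma 3 yields
$$\eta(\tilde\rho)-\eta(\hat\rho)=J_I(\rho)(\tilde\rho-\hat\rho)+o(\|\tilde\rho-\hat\rho\|).\tag{9}$$

Let $N$ be the union of $Z$ and the sets
$$T_{I,I'}=\{\rho\in(P_I\cap P_{I'})\setminus Z:J_I(\rho)\ne J_{I'}(\rho)\}.$$
By (9), the tangent cone of $T_{I,I'}$ at any of its points lies in $\ker(J_I-J_{I'})$. So $\mathcal H^\sigma(N)=0$ by Lemma 4(a).

For $\rho\notin N$, the sets $P_I$ containing $\rho$ cover a neighbourhood of $\rho$, and their matrices $J_I(\rho)$ agree. By (9), $\eta$ is differentiable at $\rho$, and hence so is $d$. This proves (d).

*Step 5: flows.* Assume (4), and let $I=\mathcal R^0(\rho)$. By continuity of the costs, all equilibria near $\rho$ have $x\in S_I$.

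Suppose that a nonzero vector of $S_I$ vanishes on all OD pairs and all links that are not flat. By rationality there is an integer such vector $(z,0)$. It satisfies $z^Ty=0$, so (4) puts $\rho$ in $Z_z$, a contradiction.

Thus every $x\in S_I$ is a linear function of its demands and its flows on links that are not flat. These coordinates are locally $C^1$ functions of $(\rho,\eta)$. Since also $x'\in S_I$, part (e) follows from (b) and (d). $\square$

### 3.6 Proof of part (f)

Take the Lebesgue null set $N$ given by (d) with $m=1$. The Clarke subdifferential is the convex hull of limits of gradients taken outside any null set (Clarke, 1983, Theorem 2.5.1). It therefore suffices to show that
$$\nabla\eta(\rho_j)u\to\eta'\quad\text{whenever }\rho_j=\rho+\tau_ju_j\notin N,\ \tau_j\downarrow0,\ u_j\to u .$$
The statement for $d$ then follows from $d=g(\rho,\pi)$. We may argue along subsequences.

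Take an equilibrium $(x_j,\eta_j)$ at $\rho_j$, and a pair $(x_j',\eta_j')$ given by (3) there in the direction $u$. Then $\eta'_j=\nabla\eta(\rho_j)u$. The set of routes attaining the minima that define $\pi'_j$ may be taken to be a fixed $I$. Both pairs then lie in $M_I$. We may also assume that $x_j\to\bar x$, so that $(\bar x,\eta)\in M_I$ is an equilibrium at $\rho$.

Consider $(x_j-\bar x,\eta_j-\eta)/\tau_j\in M_I$. By Section 3.3, its second component tends to $\eta'$, its demand coordinates tend to $d'$, and its coordinates on links that are not flat tend to $v'_l$. Projections of subspaces are closed, so some $\hat x\in S_I$ has these limiting coordinates.

Flows on flat links do not enter (5). Hence $(\hat x,\eta')\in M_I$ satisfies (5) at $\rho$, and satisfies it at $\rho_j$ up to $o(1)$. Lemma 3 gives $\eta'_j\to\eta'$. $\square$

## 4 Examples attaining the exponent

**Theorem 6** (sharpness). *Let $n\ge1$ and $1\le m\le\infty$. There are strictly increasing $C^m$ costs on two parallel links, and a logistic demand function, with the following property. The set of parameters at which none of $y_1,y_2,\pi,d,v_1$ has a one-sided derivative with respect to $\rho_1$ has Hausdorff dimension $n-1+1/m$ if $m<\infty$. If $m=\infty$, it contains uncountably many hyperplanes $\rho_1=\text{constant}$.*

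*Proof.* We use the standard device of placing bumps in the gaps of a Cantor set.

*The functions.* Start with $[0,1]$. At stage $i\ge1$, remove an open middle gap of length $\alpha_i=2^{1-i}/(i(i+1))$ from each remaining interval. This leaves $2^i$ intervals of length $2^{-i}/(i+1)$. Put $\beta_i=\alpha_i^m/i$ if $m<\infty$, and $\beta_i=\alpha_i^i$ otherwise.

Let $\varphi$ be smooth, positive on $(0,1)$, zero elsewhere, and of integral one. With weights $\vartheta_i\in\{1/3,2/3\}$ chosen below, define on each stage-$i$ gap $(p,p+\alpha_i)$
$$F_1'(w)=\vartheta_i\frac{\beta_i}{\alpha_i}\varphi\Big(\frac{w-p}{\alpha_i}\Big),\qquad F_2'(w)=(1-\vartheta_i)\frac{\beta_i}{\alpha_i}\varphi\Big(\frac{w-p}{\alpha_i}\Big).$$
Let both derivatives vanish on the Cantor set. Outside $[0,1]$, let them be smooth, positive, integrable, and vanishing to infinite order at $0$ and $1$. Set $F_1(0)=F_2(0)=0$ and $F=F_1+F_2$.

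The gaps are disjoint, and $\beta_i/\alpha_i^j\to0$ for every finite $j\le m$. So the series of bumps converges in $C^{m-1}$. The functions $F_1,F_2$ are thus $C^m$, bounded and strictly increasing, and $F(1)\le1$.

*The network.* For a constant $c$, put
$$g(\pi)=\frac4{1+e^{\pi-c}},\qquad\chi(w)=g(c+F_1(w))-w .$$
Since $\chi'\le-1$, the map $\chi$ is a decreasing $C^m$ diffeomorphism of $\mathbb R$. It is positive on $[0,1]$. The costs
$$t_1(\rho,v)=c+F_1(v),\qquad t_2(\rho,v)=c+\rho_1-F_2(\chi^{-1}(v))$$
are $C^m$ and strictly increasing in $v$. For large $c$ they are positive when $|\rho_1|\le2$.

If $\rho_1=F(w)$ with $w\in[0,1]$, then $v=(w,\chi(w))$ is the equilibrium, and
$$y_1=y_2=\pi=c+F_1(F^{-1}(\rho_1)).$$

*The weights.* Each interval left after stage $i$ has an $F$-image of length
$$\ell_i=\sum_{j>i}2^{j-i-1}\beta_j,$$
whatever the weights. Choose $0=i_1<i_2<\cdots$ so that the terms with $j>i_{q+1}$ contribute at most $\ell_{i_q}/q$ to $\ell_{i_q}$. On the block $i_q<j\le i_{q+1}$, put $\vartheta_j=1/3$ for odd $q$ and $\vartheta_j=2/3$ for even $q$.

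Choose $w$ in the Cantor set by independent fair left–right choices. Suppose that $w$ lies in the left child of its stage-$i_q$ interval $[p,\tilde p]$. Then $F(\tilde p)-F(w)\ge\ell_{i_q}/2$, so
$$\frac{F_1(\tilde p)-F_1(w)}{F(\tilde p)-F(w)}$$
is within $1/q$ of the weight of block $q$. Almost surely this happens for infinitely many odd and infinitely many even $q$. Then $\pi$ has no right derivative at $\rho_1=F(w)$. By the symmetric argument, it almost surely has no left derivative.

The same holds for $d=g(\pi)$, because $g'<0$. It holds for $v_1$, because $\pi=c+F_1(v_1)$.

*The dimension.* Let $\nu$ be the law of $F(w)$. It has no atoms, which settles the case $m=\infty$.

Let $m<\infty$. An interval of length $r\in[\beta_{i+1},\beta_i)$ meets the image of at most one stage-$i$ interval. Its $\nu$-measure is therefore at most $2^{-i}\le C_ar^a$, for each $0<a<1/m$. The product of $\nu$ with Lebesgue measure on $\mathbb R^{n-1}$ is carried by the set in the theorem, and gives small balls mass $O(r^{n-1+a})$. The dimension is thus at least $n-1+1/m$. Theorem 5(d) gives the reverse inequality. $\square$

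## 5 A comparison with the analysis of Josefsson and Patriksson

The proof of their Theorem 2(a) has two steps. The first observes that the gradient of the objective is constant on the solution set of the sensitivity problem. This gives no information when that set is empty. The second applies a criterion for the entire solution map to its cost components alone.

Theorem 5(b) shows by a different argument that their formula is correct whenever the sensitivity problem has a solution. Theorem 6 shows that otherwise the derivative need not exist at all. Their Theorem 2(b) requires positive slopes on all links. Theorem 5(b) makes this requirement link by link, and Theorem 5(e) replaces it by (4) outside $N$.

The exponent $n-1+1/m$ is also the one in Federer's (1969, Theorem 3.4.3) bound on the critical values of a $C^m$ map between $n$-dimensional spaces. With a separate toll on each link and a fixed route set, the equilibrium equations define an $n$-dimensional manifold to which that theorem applies. For a general parameterization they need not define a manifold, and estimate (8) takes its place.

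## 6 An application to network design

In capacity expansion models, the link costs have the form
$$t_l(\rho,v)=\theta_l\big(v/c_l(\rho)\big),\tag{10}$$
where the capacity $c_l$ is positive and $C^1$, and $\theta_l$ is $C^1$ and nondecreasing. The demands may depend on $\rho$ in any way allowed by Assumption 1.

**Theorem 7** (capacity and demand parameters). *Let Assumption 1 and (10) hold.*

(a) *Problem (3) always has a solution. Locally, $(y,\pi,d)$ is a continuous selection of finitely many $C^1$ maps, and is differentiable outside finitely many $C^1$ hypersurfaces.*

(b) *If every $\theta_l$ is strictly increasing, then $v$ is unique and locally Lipschitz.*

(c) *If every $\theta'_l$ is positive on $(0,\infty)$, then $v,y,\pi,d$ are $C^1$ on each open set $\Omega\subseteq P$ on which $\mathcal R^0$ is constant.*

*Proof.* (a) By (10), $A_l=0$ on flat links, so $Z$ is empty. On compact subsets of $P_I$, the matrix $J_I$ is therefore continuous. By (9) and compactness,
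$$\eta(\tilde\rho)-\eta(\hat\rho)-J_I(\hat\rho)(\tilde\rho-\hat\rho)=o(\|\tilde\rho-\hat\rho\|)$$
holds uniformly on such subsets. These are the hypotheses of Whitney's (1934) $C^1$ extension theorem. Thus $\eta$ agrees locally on $P_I$ with a $C^1$ map $\eta^I$.

At a point of nondifferentiability, some component of some difference $\eta^I-\eta^{I'}$ vanishes and has a nonzero gradient. Each of these finitely many conditions defines a $C^1$ hypersurface. The statement for $d$ follows from (2).

(b) We use the following form of Lemma 2. Suppose that a trial pair satisfies (2) at some parameter after a vector $b$ is subtracted from its component $x$. Suppose also that it lies in $M$, or in some $M_I$, together with an equilibrium at that parameter. With $a=0$, the lemma gives $|\Delta v_l|\le\kappa\|b\|_1$ or $\Delta y_l=0$. In the second case strict monotonicity gives $|\Delta v_l|=|b_l|$. So in both cases
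$$\|\Delta v\|_\infty\le\kappa\|b\|_1.\tag{11}$$
An equilibrium at $\tilde\rho$ is such a trial pair at $\rho$, with
$$b_l=\tilde v_l\big(1-c_l(\rho)/c_l(\tilde\rho)\big),\qquad b_k=g_k(\tilde\rho,\tilde\pi_k)-g_k(\rho,\tilde\pi_k).$$
Both are $O(\|\tilde\rho-\rho\|)$, which proves (b).

(c) Let $I$ be the constant set of shortest routes. All equilibria over $\Omega$ lie in $M_I$. Fix $\rho\in\Omega$ and $u$. By (b), the difference quotients in the directions $\pm u$ have subsequential limits $(x^\pm,\eta^\pm)\in M_I$, and these satisfy (5) for $\pm u$.

Their sum $(x^0,\eta^0)$ satisfies (5) for the zero direction. Hence
$$0=(x^0)^T\eta^0=(v^0)^TDv^0+(\pi^0)^TE\pi^0,$$
so $Dv^0=0$ and $d^0=0$. Flat links are empty at $\rho$, so $v_l^\pm\ge0$ on them. Thus $v^0$ is nonnegative and supported on empty links. For every $\tilde\rho\in\Omega$,
$$0=(x^0)^T\big(\eta(\tilde\rho)-\eta(\rho)\big)=\sum_lv^0_l\big[\theta_l(v_l(\tilde\rho)/c_l(\tilde\rho))-\theta_l(0)\big].$$
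If $v_l^0>0$, this forces $v_l\equiv0$ on $\Omega$, and hence $v_l^0=0$, a contradiction. Therefore $v^+_l=0$ on every flat link. By (5), also $y_l^+=0$ there.

Now let $\tilde\rho\to\rho$ and $\tau\to0$, with $\tau$ of either sign. At the parameter $\tilde\rho+\tau u$, consider the trial pair
$$\big(x(\tilde\rho)+\tau x^+,\ \eta(\tilde\rho)+\tau\eta^+\big)\in M_I .$$
It needs a correction $b=o(|\tau|)$, for the following reasons.

- For OD pairs, this follows from (5).
- For links that are not flat at $\rho$, the cost error is $o(|\tau|)$ by (5), and the slope is locally bounded away from zero.
- For links that are flat at $\rho$, we take $b_l=v_l(\tilde\rho)\big(1-c_l(\tilde\rho+\tau u)/c_l(\tilde\rho)\big)$, and $v_l(\tilde\rho)\to0$.

By (11),
$$\lim_{\tilde\rho\to\rho,\ \tau\to0}\frac{v(\tilde\rho+\tau u)-v(\tilde\rho)}{\tau}=v^+ .$$
Since $\rho$ and $u$ were arbitrary, the partial derivatives of $v$ exist throughout $\Omega$ and are continuous. Then $y=t(\rho,v)$ is $C^1$, each $\pi_k$ is the cost of a fixed route, and $d=g(\rho,\pi)$. $\square$

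With constant capacities and the demand vector as parameter, part (a) applies to the total equilibrium cost $d^T\pi$. It therefore applies to the price of anarchy whenever the optimal cost is positive and $C^1$. This gives the hypersurface cover of Wang, Shao, and Wu (2026) without their restriction on the slopes.

With $n=1$, constant capacities and fixed demands, part (c) is the extension asked for after Remark 3.5 of Cominetti, Dose, and Scarsini (2023), at interior points of the parameter interval. Their Example 3.6 shows that it fails if slopes may vanish at positive flows.

## Final comments

Josefsson and Patriksson's design heuristic assembles a Jacobian from derivatives in the coordinate directions. For costs and demands, Theorem 5(d) shows that the result is the true Jacobian outside a set of dimension at most $n-1+1/m$. For the BPR flows of their capacity model, Theorem 7(c) gives a continuous Jacobian wherever the shortest routes are locally constant. Such parameters form an open dense set, because $\mathcal R^0(\tilde\rho)\subseteq\mathcal R^0(\rho)$ for $\tilde\rho$ near $\rho$.

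An algorithm may nevertheless move inside the exceptional set. Theorem 5(c) covers this case: along any Lipschitz path, integrating the values $(y',\pi',d')$ given by (3) recovers the exact changes in costs and demands. This is a chain rule along curves, in the spirit of Bolte and Pauwels (2021).
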